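\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\smax}{smax}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Step-Length Complexity of DCA with Extrapolation\\ near the Endpoint of its Safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DC algorithm with extrapolation (DCAe) of Phan and Le Thi accepts an extrapolated point $y^k$ when $(L+l)D_\phi(x^k,y^k)\le\delta LD_\phi(x^{k-1},x^k)$. Its analysis needs $\delta<1$ and loses a factor $1/(1-\delta)$, yet the method is run with $\delta=0.9999$. We determine how far this analysis can be improved. For the Euclidean and quartic kernels, with bounded iterates and a bounded initial gap, we prove that a step shorter than $\eps$ occurs after $O\big(1/((1-\delta)\eps^2+\eps^4)\big)$ iterations, for every $\delta\le1$. For $l>0$ and dimension at least five, we construct semialgebraic problems and admissible extrapolation parameters that attain this order as $(\eps,\delta)\to(0,1)$. For the Euclidean kernel we also find the exact leading constant. In this setting the worst-case count at $\delta=1$ is $\Theta(\eps^{-4})$, although limit points remain critical. The hard trajectories turn around a regular polygon while drifting along a snowflake curve. No such upper bound holds for all strongly convex kernels: for each $l>0$ we give a planar $C^2$ semialgebraic kernel for which a run with $\delta=1$ enters a cycle.
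\end{abstract}

\section{Introduction}

We study the worst-case behavior of an extrapolated method for the problem
\begin{equation}\label{model}
\min_{x\in\E}\ F(x):=f(x)+g(x)-h(x),
\end{equation}
where $\E$ is a Euclidean space. The standing hypotheses are those of Phan and Le Thi \cite{PL}.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] The function $f$ and the kernel $\phi$ are $C^1$ on $\E$, and $\phi$ is strongly convex. For given $L>0$ and $l\ge0$, both $L\phi-f$ and $l\phi+f$ are convex.
\item[(b)] $g$ is proper, closed and convex, and $h$ is finite and convex.
\item[(c)] $\inf F>-\infty$.
\end{itemize}
\end{assumption}

The DCAe algorithm of \cite{PL} linearizes $L\phi-f$ at a point $y^k=x^k+\beta_k(x^k-x^{k-1})$. The parameter $\beta_k$ is free, subject to the safeguard
\begin{equation}\label{test}
(L+l)D_\phi(x^k,y^k)\le\delta L\,D_\phi(x^{k-1},x^k),
\end{equation}
in which $D_\phi$ is the Bregman distance and $0<\delta<1$. The convergence theory in \cite{PL} starts from the estimate
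\begin{equation}\label{old}
\sum_{k\ge1}D_\phi(x^{k-1},x^k)\le\frac{F(x^0)-\inf F}{(1-\delta)L}.
\end{equation}
It shows that the stopping test $\|x^k-x^{k-1}\|<\eps$ is passed after $O(1/((1-\delta)\eps^2))$ iterations.

Up to a positive factor, both kernels used in \cite{PL} belong to the family
\begin{equation}\label{kernel}
\phi_c(x)=\frac c4\|x\|^4+\frac12\|x\|^2,\qquad c\ge0.
\end{equation}
The matrix completion experiments there take $c>0$ and $\delta=0.9999$, so \eqref{old} carries a factor $10^4$. We ask whether the factor $1/(1-\delta)$ is real, and what replaces \eqref{old} at $\delta=1$.

\subsection{Related works}
For $\phi=\phi_0$ and $h=0$, DCAe is the extrapolated proximal gradient method of Wen, Chen and Pong \cite{WCP}. Their algorithm allows $\beta_k=\sqrt{L/(L+l)}$, which corresponds to $\delta=1$. They show that a Lyapunov function is still nonincreasing at this value, but prove square summability of the steps only below it \cite[Lemmas 3.1 and 3.4]{WCP}. Bregman safeguards of the form \eqref{test} appear in \cite{MOPS,ZBMJC} and, as a restart rule, in \cite{TFT}. The closest complexity result that we know is \cite[Corollary 2]{ZBMJC}, which bounds the shortest step through \eqref{old}. That paper also uses the relative step length as its stopping test. Its bound is void at $\delta=1$.

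For DCA without extrapolation, sharp worst-case estimates are given in \cite{AKZ,GT,RPG}, and the boosted DCA is treated in \cite{AKT}. These works do not involve \eqref{test}. We know of no earlier lower bound in terms of $\delta$, and of no rate for the steps at $\delta=1$ in the nonconvex case.

Our lower bound borrows three ideas. Prescribing a trajectory and then interpolating a convex function is standard in performance estimation \cite{THG}. Orbits on regular polygons were used by Goujaud, Taylor and Dieuleveut \cite{GTD} to make the heavy-ball method cycle. That a function can decrease along a fractal arc of critical points is due to Whitney \cite{Whi}, and we take the arc from Assouad \cite{Ass}.

\subsection{Contribution}
Consider the runs that stay in the ball $\|x\|\le R$ and satisfy $F(x^0)-\inf F\le\Delta$. Let $\cN(\eps,\delta)$ be the largest possible number of initial steps of length at least $\eps$. For each kernel \eqref{kernel}, with $l>0$ and $\dim\E\ge5$, we prove that
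\[
\cN(\eps,\delta)=\Theta\Big(\frac1{(1-\delta)\eps^2+\eps^4}\Big)\qquad\text{as }(\eps,\delta)\to(0,1),\ \delta\le1.
\]
For the Euclidean kernel we obtain, under the same conditions, the exact asymptotics
\begin{equation}\label{exact}
\cN(\eps,\delta)\sim\frac{2\Delta/L}{(1-\delta)\eps^2+\Big(1+\sqrt{\tfrac L{L+l}}\Big)^2\dfrac{\eps^4}{4R^2}}.
\end{equation}
Thus the factor $1/(1-\delta)$ is real when $\eps^2\ll1-\delta$, and it saturates at order $\eps^{-2}$. The upper bounds hold in every dimension and for all $l\ge0$.

The restriction on the kernel cannot be dropped. For every $l>0$ we construct another kernel for which a run with $\delta=1$ enters a cycle of length four. Hence $\delta<1$ is necessary in \cite[Theorems 3.1(b) and 3.2]{PL}.

Two points delimit these results. First, they concern step lengths. Criticality of the limit points of bounded runs survives at $\delta=1$ for every kernel (Theorem \ref{thm:general}). Second, the worst case is taken over all parameters allowed by \eqref{test}, as in the theorems of \cite{PL}. We claim no lower bound for the particular backtracking rule used in their experiments.

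\subsection{Organization of the paper}
Section \ref{sec:pre} fixes notation and quotes the embedding theorem that we need. Section \ref{sec:upper} recalls the algorithm and proves the upper bounds. Section \ref{sec:lower} contains the two constructions, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

For a differentiable function $J$, convex or not, let $D_J(x,y)=J(x)-J(y)-\ip{\nabla J(y)}{x-y}$. Direct expansion gives
\begin{equation}\label{Dquartic}
D_{\phi_c}(x,y)=\tfrac12(1+c\|y\|^2)\|x-y\|^2+\tfrac c4(\|x\|^2-\|y\|^2)^2.
\end{equation}

We put $\kappa=(L+l)/L$ and $b=\kappa^{-1/2}$. Dividing $f,g,h$ by $L$ leaves the iterates unchanged and replaces $\Delta$ by $\Delta/L$. \emph{We therefore take $L=1$ from now on}, restoring $L$ only in the final bounds. The functions
\[
p=\phi-f,\qquad q=(\kappa-1)\phi+f
\]
are then convex, and $p+q=\kappa\phi$. Conversely, any splitting of $\kappa\phi$ into two convex $C^1$ functions defines a function $f=\phi-p$ that satisfies Assumption \ref{ass}(a).

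Assouad \cite[Proposition 4.4]{Ass} proved that $[0,1]$ with the metric $|t-t'|^\alpha$ has a bi-Lipschitz embedding into $\R^n$ whenever $1/n<\alpha<1$. We use the case $\alpha=1/2$, $n=3$ in the following form. There are a constant $C_\Gamma$ and a curve $\Gamma:[0,2]\to\R^3$ such that
\begin{equation}\label{snow}
|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le C_\Gamma|t-t'|^{1/2},\qquad\Gamma(0)=0,\qquad\ip{\Gamma(t)}{e_1}\ge0.
\end{equation}
To obtain the last two properties, take a subarc that starts at a minimizer of the first coordinate, then translate and rescale.

\section{DCA with extrapolation up to $\delta=1$}\label{sec:upper}

\subsection{Algorithm description}
Let $\delta\in(0,1]$. A \emph{run} of DCAe starts from $x^{-1}=x^0\in\dom g$ and repeats two operations for $k=0,1,\dots$
\begin{itemize}
\item[1.] Choose $\beta_k\in[0,1]$ such that $y^k=x^k+\beta_k(x^k-x^{k-1})$ satisfies \eqref{test}.
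\item[2.] Choose $\xi^k\in\partial h(x^k)$, and let $x^{k+1}$ minimize $\phi+g-\ip{\nabla p(y^k)+\xi^k}{\cdot}$.
\end{itemize}
The minimizer is unique and is characterized by
\begin{equation}\label{eta}
\eta^{k+1}:=\nabla p(y^k)+\xi^k-\nabla\phi(x^{k+1})\in\partial g(x^{k+1}).
\end{equation}

Write $d_k=x^k-x^{k-1}$. A run is an \emph{$(R,\Delta)$-run} if $\|x^k\|\le R$ for all $k$ and $F(x^0)-\inf F\le\Delta$. For fixed $\E,\phi,L,l$ and $R,\Delta>0$, we define $\cN(\eps,\delta)$ as the supremum of the integers $N$ such that some $(R,\Delta)$-run, on some problem satisfying Assumption \ref{ass}, has $\|d_k\|\ge\eps$ for $k=1,\dots,N$.

\subsection{Convergence analysis}
\subsubsection{Arbitrary kernels}
We keep the terms that are discarded in the proof of \eqref{old}. Let $\psi(x)=D_\phi(0,x)$ and
\begin{align*}
K_k&=D_\phi(x^{k-1},x^k),& A_k&=K_k-\kappa D_\phi(x^k,y^k),\\
E_k&=F(x^k)+K_k,& S_k&=D_q(x^k,y^k)+D_p(x^k,y^{k-1}),
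\end{align*}
\[
B_k=\big[g(x^k)-g(x^{k+1})+\ip{\eta^{k+1}}{d_{k+1}}\big]+\big[h(x^{k+1})-h(x^k)-\ip{\xi^k}{d_{k+1}}\big].
\]
The safeguard says that $A_k\ge(1-\delta)K_k$. By convexity, $S_k$ and both brackets in $B_k$ are nonnegative.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass} hold and let $\delta\in(0,1]$. Every $(R,\Delta)$-run has the following properties.
\begin{itemize}
\item[a)] For $k\ge0$,
\begin{equation}\label{energy}
E_k-E_{k+1}=A_k+D_q(x^k,y^k)+D_p(x^{k+1},y^k)+B_k.
\end{equation}
Consequently $\sum_{k\ge1}(A_k+S_k+B_{k-1})\le\Delta$.
\item[b)] For $N\ge1$ and $t>0$,
\begin{equation}\label{virial}
\kappa t\sum_{k=1}^N\big[\psi(y^k)-\psi(x^k)\big]\le(1+t)\sum_{k=1}^NS_k+\kappa\sum_{k=1}^ND_\phi\big((1+t)x^k,x^k\big)+\kappa t\,\psi(y^N).
\end{equation}
\item[c)] Every limit point $x^*$ is critical, that is, $[\nabla f(x^*)+\partial g(x^*)]\cap\partial h(x^*)\ne\emptyset$. If $h$ is differentiable and $\nabla f,\nabla\phi,\nabla h$ are Lipschitz on bounded sets, then
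\[
\sum_{k\ge1}\dist\big(\nabla h(x^k),\nabla f(x^k)+\partial g(x^k)\big)^2\le C\Delta,
\]
where $C$ depends only on their Lipschitz constants on the ball of radius $9R$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Insert the definition of $\eta^{k+1}$ into $B_k$ and expand the Bregman distances. This gives
\[
F(x^k)-F(x^{k+1})=B_k+K_{k+1}+D_p(x^{k+1},y^k)-D_p(x^k,y^k).
\]
Substituting $D_p=\kappa D_\phi-D_q$ in the last term yields \eqref{energy}. We then sum, using $E_0=F(x^0)$ and $E_k\ge\inf F$.

b) Fix $k\ge1$. The function $\Sigma(z)=D_q(z,y^k)+D_p(z,y^{k-1})$ is nonnegative. Since $p+q=\kappa\phi$, the difference $\Sigma-\kappa D_\phi(\cdot,x^k)$ is affine. Comparing its values at the collinear points $0$, $x^k$ and $(1+t)x^k$, we get
\[
(1+t)S_k\ge t\big[\Sigma(0)-\kappa\psi(x^k)\big]-\kappa D_\phi\big((1+t)x^k,x^k\big).
\]
Moreover, $\Sigma(0)=\kappa\psi(y^k)-D_p(0,y^k)+D_p(0,y^{k-1})$. Sum over $k$, and use $D_p(0,y^0)\ge0$ and $D_p(0,y^N)\le\kappa\psi(y^N)$.

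c) Pass to a subsequence along which $(x^{k+1},x^k,y^k,\xi^k)\to(x^*,x',y^*,\xi^*)$, so that $\xi^*\in\partial h(x')$. By a), we have $D_p(x^*,y^*)=0$ and $h(x^*)=h(x')+\ip{\xi^*}{x^*-x'}$. Hence $\nabla p(y^*)=\nabla p(x^*)$ and $\xi^*\in\partial h(x^*)$. In the limit, \eqref{eta} becomes $\xi^*-\nabla f(x^*)\in\partial g(x^*)$.

In the smooth case, \eqref{eta} bounds the $k$th distance by
\[
\|\nabla p(x^k)-\nabla p(y^{k-1})\|+\|\nabla h(x^k)-\nabla h(x^{k-1})\|.
\]
Let $J\in\{p,h\}$, and let $\Lambda>0$ be a Lipschitz constant of $\nabla J$ on the ball of radius $9R$. For $\|x\|,\|y\|\le3R$ and $v=\nabla J(x)-\nabla J(y)$, we have $0\le D_J(x-v/\Lambda,y)\le D_J(x,y)-\|v\|^2/(2\Lambda)$. The claim now follows from a).
\end{proof}

\subsubsection{Euclidean and quartic kernels}
For the kernels \eqref{kernel}, the left side of \eqref{virial} controls the steps even when $\delta=1$.

\begin{theorem}\label{thm:upper}
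Let Assumption \ref{ass} hold with $\phi=\phi_c$, and let $\delta\in(0,1]$.
\begin{itemize}
\item[a)] There is a constant $C$, depending only on $c,\kappa,R$ and $\Delta/L$, such that every $(R,\Delta)$-run satisfies $\sum_{k=1}^N\|d_k\|^2\le C\sqrt N$ for all $N$. Consequently,
\[
\cN(\eps,\delta)\le\frac{2\Delta/L+C^2}{(1-\delta)\eps^2+\eps^4}.
\]
\item[b)] If $c=0$ and $\eps\le R/6$, then
\[
\cN(\eps,\delta)\le\frac{2(1+\eps^2/R^2)\Delta/L+10\kappa\eps^2}{(1-\delta)\eps^2+\delta(1+b\sqrt\delta)^2\eps^4/(4R^2)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
a) Here $\psi(x)=\frac{3c}4\|x\|^4+\frac12\|x\|^2$. We first prove an inequality on lines. Let $e$ be a unit vector and let $x_\perp\perp e$. Denote by $\varphi(t)$ and $\Psi(t)$ the values of $\phi$ and $\psi$ at $x_\perp+te$, and put $\omega=\Psi'/\varphi''$. Fix $t_0$ and let $H=\varphi''(t_0)$. We claim that for every $t$, and for either choice of $D\in\{D_\varphi(t,t_0),D_\varphi(t_0,t)\}$,
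\begin{equation}\label{line}
\Psi(t)-\Psi(t_0)\ge\sign(t-t_0)\,\omega(t_0)\sqrt{2HD}+\tfrac14(t-t_0)^2.
\end{equation}
By symmetry we may assume $t_0\ge0$. Put $u=3ct^2$, $a_0=1+c\|x_\perp\|^2$ and $a_1=1+3c\|x_\perp\|^2\in[a_0,3a_0]$. Then
\[
\varphi''=u+a_0\ge1,\qquad\omega=t\,\frac{u+a_1}{u+a_0},\qquad\omega'=\frac{u^2+(3a_0-a_1)u+a_0a_1}{(u+a_0)^2}\ge\frac12.
\]
With $G=\varphi'(t)-\varphi'(t_0)$, it follows that
\[
\Psi(t)-\Psi(t_0)-\omega(t_0)G=\int_{t_0}^t\big(\omega(s)-\omega(t_0)\big)\varphi''(s)\,ds\ge\tfrac14(t-t_0)^2.
\]
Now $D$ is a Bregman distance of the conjugate $\varphi^*$ between $\varphi'(t)$ and $\varphi'(t_0)$, and $(\varphi^*)''\circ\varphi'=1/\varphi''$. If $t\ge t_0$, then $\varphi''\ge H$ on $[t_0,t]$, so $G\ge\sqrt{2HD}$. If $|t|\le t_0$, then $\varphi''\le H$ on $[t,t_0]$, so $G\ge-\sqrt{2HD}$. As $\omega(t_0)\ge0$, both cases give \eqref{line}. If $t<-t_0$, then $\omega(t_0)\ge t_0$ and $\sqrt{2HD}\ge t_0-t$ give
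\[
\Psi(t)-\Psi(t_0)+\omega(t_0)\sqrt{2HD}\ge\tfrac12(t^2-t_0^2)+t_0(t_0-t)=\tfrac12(t-t_0)^2.
\]
This proves \eqref{line}.

Apply \eqref{line} with base point $x^k$ and direction $d_k$, once to $y^k$ and once to $x^{k-1}$. Add the two inequalities with weights $1$ and $b$. Since $0\le b\sqrt{K_k}-\sqrt{D_\phi(x^k,y^k)}\le b\sqrt{A_k}$, we obtain
\[
\psi(y^k)-\psi(x^k)+b\big[\psi(x^{k-1})-\psi(x^k)\big]\ge\tfrac b4\|d_k\|^2-C'\sqrt{A_k},
\]
where $C'$ depends only on $c$ and $R$. This is trivially true if $d_k=0$. Sum over $k\le N$. The bracket telescopes, and $\sum\sqrt{A_k}\le\sqrt{N\Delta}$. Inequality \eqref{virial} with $t=N^{-1/2}$ bounds $\sum[\psi(y^k)-\psi(x^k)]$ by $O(1/t+Nt)=O(\sqrt N)$. This proves the first claim.

If the first $N$ steps have length at least $\eps$, then $N\eps^4\le C^2$. Also $N(1-\delta)\eps^2\le2\sum A_k\le2\Delta$. Adding these inequalities proves the second claim.

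b) Suppose that $\|d_k\|\ge\eps$ for $k\le N$. Then $\beta_k\le\bar\beta:=b\sqrt\delta$, and
\[
A_k':=A_k-\tfrac{1-\delta}2\|d_k\|^2=\tfrac\kappa2(\bar\beta^2-\beta_k^2)\|d_k\|^2\ge\tfrac{\kappa\bar\beta\eps}2(\bar\beta-\beta_k)\|d_k\|.
\]
Using $\psi=\frac12\|\cdot\|^2$ and $\|d_k\|\le2R$, we find
\begin{align*}
\psi(y^k)-\psi(x^k)&-\bar\beta\big[\psi(x^k)-\psi(x^{k-1})\big]\\
&=\tfrac{\bar\beta+\bar\beta^2}2\|d_k\|^2-(\bar\beta-\beta_k)\Big[\ip{x^k}{d_k}+\tfrac{\bar\beta+\beta_k}2\|d_k\|^2\Big]
\ge\tfrac{\bar\beta+\bar\beta^2}2\eps^2-\frac{6R}{\kappa\bar\beta\eps}A_k'.
\end{align*}
Insert this into \eqref{virial}. As $\psi(x^0)+\psi(y^N)\le5R^2$, the result is
\[
\frac{\kappa N}2\big[(\bar\beta+\bar\beta^2)\eps^2t-R^2t^2\big]\le(1+t)\sum_{k=1}^NS_k+\frac{6Rt}{\bar\beta\eps}\sum_{k=1}^NA_k'+5\kappa R^2t.
\]
Choose $t=(\bar\beta+\bar\beta^2)\eps^2/(2R^2)\le\eps^2/R^2$. The left side becomes $N\delta(1+\bar\beta)^2\eps^4/(8R^2)$, and $6Rt/(\bar\beta\eps)\le1$. By Theorem \ref{thm:general}a), $\sum_{k\le N}(S_k+A_k')\le\Delta-N(1-\delta)\eps^2/2$. Rearranging gives b).
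\end{proof}

\section{Worst-case examples}\label{sec:lower}

All functions in this section are semialgebraic, and $f,\phi,h$ have locally Lipschitz gradients. The examples therefore also satisfy the hypotheses for global convergence in \cite[Assumption 2]{PL}.

\subsection{A matching lower bound}
A trajectory that visits the vertices of a regular polygon, turning by a small angle $\theta$ each time, can be made to lose only $O((1-\delta)\theta^2+\theta^4)$ of the energy $E_k$ per step. Because the loss is positive, the trajectory cannot close up. We let it drift in three further dimensions. A convex function $g$ can absorb the loss provided that the squared drift over $j$ steps dominates the energy lost in those steps. The curve \eqref{snow} achieves this inside a bounded set.

\begin{theorem}\label{thm:lower}
Let $l>0$, $\dim\E\ge5$ and $\phi=\phi_c$ with $c\ge0$, and fix $R,\Delta>0$. Let $(\eps,\delta)\to(0,1)$ with $\delta\le1$, at any relative speed.
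\begin{itemize}
\item[a)] We have $\cN(\eps,\delta)=\Theta\big(1/((1-\delta)\eps^2+\eps^4)\big)$. The lower bound holds already with $f$ piecewise polynomial, $g$ polyhedral, $h=0$, and $\beta_k$ constant over the counted steps.
\item[b)] If $c=0$, then \eqref{exact} holds. The lower bound holds already with $f$ piecewise quadratic, $g$ polyhedral, $h$ quadratic, and $\beta_k=\sqrt{\delta L/(L+l)}$.
\end{itemize}
The problems that give the lower bounds depend on $\eps$ and $\delta$.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem \ref{thm:upper}. For the lower bounds, write $x=(w,\zeta)\in\mathbb C\times\R^{\dim\E-2}$, where $\mathbb C$ carries its real inner product. Fix $r\in(0,R)$. Let $n$ be the largest integer with $2r\sin(\pi/n)\ge\eps$, and put
\[
\theta=\frac{2\pi}n,\qquad w^k=re^{\ii k\theta},\qquad\gamma=1-\delta+\theta^2,\qquad\bar s=\theta\gamma^{1/3},\qquad\sigma=\sqrt\kappa-1>0.
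\]
Then $r\theta\sim\eps$, $\theta\le\sqrt\gamma\to0$, and $\theta^2\le\bar s=o(\theta)$. All claims below are for sufficiently small $\gamma$, and all estimates are uniform in the indices. We use the constant parameter
\[
\beta=b\sqrt{\delta-cC_1\gamma},
\]
where $C_1$ is fixed in Step 2. Thus $\beta\to b\in(0,1)$. In Steps 1 and 2, constants depend only on $\kappa,c,r,R$.

\medskip\noindent\textbf{Step 1.} \emph{The function $f$.}
Define $r'>0$ and a small angle $\alpha_1$ by $w^k+\beta(w^k-w^{k-1})=r'e^{\ii(k\theta+\alpha_1)}$, and put $\alpha_2=\theta-\alpha_1$. Expanding $1+\beta-\beta e^{-\ii\theta}$ gives
\begin{equation}\label{rprime}
\alpha_1=\beta\theta+O(\theta^3),\qquad r'-r\sim\tfrac12\beta(1+\beta)r\theta^2.
\end{equation}
Divide the plane into the closed sectors
\[
U_k=\{k\theta\le\arg w\le k\theta+\alpha_1\},\qquad V_k=\{k\theta+\alpha_1\le\arg w\le(k+1)\theta\}.
\]
Let $\nu$ denote the unit bisector of the sector under consideration, and set
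\[
X(w)=\begin{cases}\frac{1-\beta}2|w|^2-\frac{\lambda_1}2\ip\nu w^2&\text{on }U_k,\\[2pt]
\frac{\lambda_2}2\ip\nu w^2-\frac\beta2|w|^2&\text{on }V_k,\end{cases}
\qquad
\lambda_1=\frac{\sin\frac{\alpha_2}2}{\cos\frac{\alpha_1}2\sin\frac\theta2},\quad
\lambda_2=\frac{\sin\frac{\alpha_1}2}{\cos\frac{\alpha_2}2\sin\frac\theta2}.
\]
Suppose that a unit vector $e$ lies on the ray between a $U$-sector with bisector $\nu_1$ and a $V$-sector with bisector $\nu_2$. Then
\begin{equation}\label{match}
\lambda_1\cos\tfrac{\alpha_1}2\,\nu_1+\lambda_2\cos\tfrac{\alpha_2}2\,\nu_2=e,\qquad\text{and so}\qquad\lambda_1\cos^2\tfrac{\alpha_1}2+\lambda_2\cos^2\tfrac{\alpha_2}2=1.
\end{equation}
Hence gradients and values match across the rays, and $X$ is $C^1$. It is invariant under rotation by $\theta$. Since $\lambda_1=1-\beta+O(\theta^2)$ and $\lambda_2=\beta+O(\theta^2)$, we have
\begin{equation}\label{Xsmall}
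X=O(\theta^2|w|^2),\qquad\nabla X=O(\theta|w|),\qquad\nabla X(w^k)=-\tfrac12\beta(1-\beta)\theta\,\ii w^k+O(\theta^2).
\end{equation}

Let $\chi=1-C_0\theta^2$ and define
\begin{align*}
p_2&=\tfrac\beta2\|x\|^2+X,& p_4&=\tfrac\beta4\|x\|^4+\chi\|x\|^2X,& p&=\kappa(p_2+cp_4),\\
q_2&=\tfrac{1-\beta}2\|x\|^2-X,& q_4&=\tfrac{1-\beta}4\|x\|^4-\chi\|x\|^2X,& q&=\kappa(q_2+cq_4).
\end{align*}
Then $p+q=\kappa\phi$. These functions are $C^1$ and polynomial over each sector, so convexity can be checked sector by sector. The functions $p_2,q_2$ are convex because $\lambda_1,\lambda_2\in(0,1)$. Next,
\begin{equation}\label{hess}
\begin{split}
\nabla^2p_4[v,v]={}&\chi\|x\|^2\nabla^2p_2[v,v]+C_0\beta\theta^2\|x\|^2\|v\|^2+2\beta\ip xv^2\\
&+\chi\big(4\ip xv\ip{\nabla X}v+2X\|v\|^2\big).
\end{split}
\end{equation}
By \eqref{Xsmall} and Young's inequality, the second line is at least $-2\beta\ip xv^2-O(\theta^2)\|x\|^2\|v\|^2$. So $p_4$ is convex for a large constant $C_0$. The same argument, with $(1-\beta,-X)$ in place of $(\beta,X)$, applies to $q_4$. Thus $f=\phi-p$ satisfies Assumption \ref{ass}(a).

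\medskip\noindent\textbf{Step 2.} \emph{The loss along a slow path.}
Consider points $x^k=(w^k,\zeta^k)$ for $0\le k\le N$, and let $s_k=\|\zeta^k-\zeta^{k-1}\|$. Call this path \emph{slow} if
\[
\|x^k\|\le R,\qquad s_k\le\bar s,\qquad s_k\|\zeta^k\|\le\theta\sqrt\gamma.
\]
Put $x^{-1}=y^0=x^0$, and $y^k=x^k+\beta d_k$ for $k\ge1$. We show that every slow path satisfies \eqref{test} and that, for $1\le k<N$,
\begin{gather}
A_k+D_q(x^k,y^k)+D_p(x^{k+1},y^k)\le(1+o(1))\mu+O(s_k^2+s_{k+1}^2),\label{loss}\\
\nabla p(x^{k+1})-\nabla p(y^k)=O(\bar s).\label{flat}
\end{gather}
Here, for a suitable constant $C_2\ge0$,
\[
\mu=\frac{1-\delta}2r^2\theta^2+\frac{(1+b)^2}8r^2\theta^4+cC_2\gamma\theta^2=\Theta(\gamma\theta^2).
\]

We have $\|d_k\|^2=4r^2\sin^2(\theta/2)+s_k^2\sim r^2\theta^2$. By slowness, $\|x^k\|^2-\|x^{k-1}\|^2=O(\theta\sqrt\gamma)$. The same bound then holds for
\[
\|y^k\|^2-\|x^k\|^2=\beta(\|x^k\|^2-\|x^{k-1}\|^2)+\beta(1+\beta)\|d_k\|^2.
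\]
Put $H_k=1+c\|x^k\|^2$. Formula \eqref{Dquartic} gives, uniformly in $\beta\in[0,1]$,
\[
K_k=\tfrac12\big(H_k+cO(\gamma)\big)\|d_k\|^2,\qquad D_\phi(x^k,y^k)=\tfrac12\big(\beta^2H_k+cO(\gamma)\big)\|d_k\|^2.
\]
Since $\kappa\beta^2=\delta-cC_1\gamma$, a large constant $C_1$ ensures \eqref{test}. We then have $A_k=\frac{1-\delta}2\|d_k\|^2+cO(\gamma\theta^2)$. Formula \eqref{Dquartic} also gives
\begin{equation}\label{Kdiff}
|K_j-K_k|=O\big(\theta^2\|\zeta^j-\zeta^k\|+\bar s^2\big)\qquad(j,k\ge1).
\end{equation}

The segment $[x^k,y^k]$ projects into $U_k$, and $[y^k,x^{k+1}]$ projects into $V_k$. In both cases the projected endpoints lie on the two bounding rays, at radii $r$ and $r'$. Therefore
\begin{align*}
D_{q_2}(x^k,y^k)&=\tfrac12\lambda_1\cos^2\tfrac{\alpha_1}2\,(r'-r)^2+O(s_k^2),\\
D_{p_2}(x^{k+1},y^k)&=\tfrac12\lambda_2\cos^2\tfrac{\alpha_2}2\,(r'-r)^2+O(s_k^2+s_{k+1}^2).
\end{align*}
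By \eqref{match} and \eqref{rprime}, $\kappa$ times the sum of the two main terms is $\frac\kappa2(r'-r)^2\sim\frac18(1+b)^2r^2\theta^4$.

Let $v=x^{k+1}-y^k=O(\theta)$. For $x\in[y^k,x^{k+1}]$ we have $\ip xv=O(\theta^2+s_k+s_{k+1})$. Hence each term of \eqref{hess} is $O(\theta^4+s_k^2+s_{k+1}^2)$, and so is $D_{p_4}(x^{k+1},y^k)$. The term $D_{q_4}(x^k,y^k)$ is bounded in the same way. This proves \eqref{loss}. On the same segment, $\|\nabla^2p\,v\|^2\le\|\nabla^2p\|\,\nabla^2p[v,v]=O(\bar s^2)$, and integration proves \eqref{flat}.

\medskip\noindent\textbf{Step 3.} \emph{The choice of the path.}
Fix $\Delta'\in(0,\Delta)$ and $M\ge0$ such that
\begin{equation}\label{radius}
r^2+a^2C_\Gamma^2<R^2,\qquad\text{where }a=4\sqrt{\Delta'/(\sigma+M)}.
\end{equation}
Constants may now also depend on $\Delta'$ and $M$. Let $N=\lfloor\Delta'/\mu\rfloor=\Theta(1/(\gamma\theta^2))$, $\tau=\sqrt n/N$ and $t_k=(k-n)_+/N$. Inside a copy of $\R^3$, define
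\[
\zeta^k=\frac a\tau\int_0^\tau\Gamma(t_k+t)\,dt-\bar s\,(n-k)_+e_1\qquad(0\le k\le N).
\]
The straight part $k\le n$ is needed because DCAe starts from rest. By \eqref{snow}, $\zeta^k$ differs from
\[
\hat\zeta^k=a\Gamma(t_k)-\bar s(n-k)_+e_1
\]
by $O(\sqrt\tau)=O(n^{1/4}N^{-1/2})$.

For $k\le n$ we have $s_k=\bar s$ and $\|\zeta^k\|=O(\gamma^{1/3})$. For $k>n$ we have $\|\zeta^k\|\le aC_\Gamma+o(1)$ and
\[
s_k\le\frac{aC_\Gamma}{N\sqrt\tau}=o(N^{-1/2})=o(\theta\sqrt\gamma).
\]
Thus the path is slow, and $\sum_ks_k^2=o(1)$.

Write $Z_{jk}=\|\zeta^j-\zeta^k\|$. We claim that if $j-k\ge n/2$, then
\begin{equation}\label{sep}
Z_{jk}^2\ge\frac{a^2(j-k)}{2N},\qquad\bar s=o(Z_{jk}),\qquad\sum_{k<i\le j}s_i^2=o(Z_{jk}^2).
\end{equation}
Let $n'=\min(j,n)-\min(k,n)$ count the straight steps between $k$ and $j$. The three properties in \eqref{snow}, together with $N\bar s^2\to\infty$, give
\[
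\|\hat\zeta^j-\hat\zeta^k\|^2\ge\frac{a^2(j-k-n')}N+(n'\bar s)^2\ge\frac{a^2(j-k)}N.
\]
As $\tau=o(n/N)$, it follows that $Z_{jk}\sim\|\hat\zeta^j-\hat\zeta^k\|$. This proves the first claim. The second follows from $\bar s^2N/n=O(\theta\gamma^{-1/3})=o(1)$. The sum in the third is at most $n'\bar s^2+o((j-k)/N)$, and $n'\bar s=O(Z_{jk})$. This proves \eqref{sep}.

Finally, for $j>n/2$ the first coordinate gives $Z_{j1}\ge\bar s(n/2-1)-O(\sqrt\tau)\ge\gamma^{1/3}\ge\theta^{2/3}$. Hence
\begin{equation}\label{start}
\theta=o(Z_{j1})\qquad(j>n/2).
\end{equation}

\medskip\noindent\textbf{Step 4.} \emph{The functions $h$ and $g$.}
Let $h(x)=\frac M2\|\zeta\|^2$, and define the vectors $\eta^1,\dots,\eta^N$ by the formula in \eqref{eta}. Define numbers $g_0=0$ and $g_k=g_{k-1}+\ip{\eta^k}{d_k}$. We shall prove that
\begin{equation}\label{interp}
I(j,k):=g_j-g_k-\ip{\eta^k}{x^j-x^k}\ge0\qquad(0\le j\le N,\ 1\le k\le N).
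\end{equation}
By construction, $I(k,k)=I(k-1,k)=0$.

Put $J=h-f$, $F_k=g_k-J(x^k)$ and $E_k=F_k+K_k$. Identity \eqref{energy} is algebraic, so it holds for these numbers, with $B_k=\frac M2s_{k+1}^2$. Therefore $E_k$ is nonincreasing and $E_0-E_1=O(\theta^2)$. For $k\ge1$, the difference $E_k-E_{k+1}$ obeys the bound in \eqref{loss}.

Let $m\in(-n/2,n/2]$ be the residue of $j-k$ modulo $n$. We first show that
\begin{equation}\label{Fdiff}
F_j-F_k\ge-\tfrac{\sigma+M}4Z_{jk}^2-o(\theta^2)|m|\qquad(j\ge0,\ k\ge1).
\end{equation}
For $j=0$ this follows from $F_0=E_0\ge E_k\ge F_k$. Let $j\ge1$. If $|j-k|<n/2$, then $m=j-k$, and each step changes $E_k$ and $K_k$ by $o(\theta^2)$. If $|j-k|\ge n/2$, then \eqref{loss}, \eqref{Kdiff} and \eqref{sep} give
\[
|F_j-F_k|\le(1+o(1))\mu|j-k|+o(Z_{jk}^2)\le\big(2\Delta'/a^2+o(1)\big)Z_{jk}^2.
\]
Since $2\Delta'/a^2=(\sigma+M)/8$, this proves \eqref{Fdiff}.

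Next, by the definitions,
\[
I(j,k)=F_j-F_k+D_J(x^j,x^k)+\ip{\rho^k}{x^j-x^k},
\]
where
\[
\rho^k=\nabla J(x^k)-\eta^k=\nabla p(x^k)-\nabla p(y^{k-1})+\nabla h(x^k)-\nabla h(x^{k-1}).
\]
By \eqref{flat}, $\rho^k=O(\bar s)$ for $k\ge2$. With $Y=(1+c\chi\|x\|^2)X$, we have
\[
p=\kappa(\beta\phi+Y),\qquad J=h+(\kappa\beta-1)\phi+\kappa Y.
\]
Both $\kappa\beta-1$ and $\kappa\beta(1-\beta)$ tend to $\sigma$. The value $X_0=X(w^k)=O(\theta^2)$ does not depend on $k$. Thus \eqref{Xsmall} gives
\begin{equation}\label{gradY}
Y(x^j)-Y(x^k)=O(\theta^2Z_{jk}),\qquad\kappa\nabla Y(x^k)=-\tfrac12\sigma H_k\theta\,(\ii w^k,0)+o(\theta).
\end{equation}
Note that $\ip{\ii w^k}{w^j-w^k}=r^2\sin m\theta$ and $|m|\theta=O(|w^j-w^k|)$. By \eqref{Dquartic}, $D_\phi(x^j,x^k)\ge\frac12H_k\|x^j-x^k\|^2$. Combining these facts with \eqref{Fdiff}, we obtain
\begin{equation}\label{master}
\begin{split}
I(j,k)\ge{}&\tfrac12\sigma H_k\big(|w^j-w^k|^2+r^2\theta\sin m\theta\big)+\tfrac\sigma4Z_{jk}^2\\
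&+\ip{\rho^k}{x^j-x^k}-o\big(\|x^j-x^k\|^2+\theta^2\big).
\end{split}
\end{equation}
We distinguish three cases.

\emph{Case 1: $k\ge2$ and $m\notin\{0,-1\}$.} Here $\theta=O(|w^j-w^k|)$. If $m\ge1$, then $\sin m\theta\ge0$. If $m\le-2$, then $|w^j-w^k|\ge2r\sin\theta\ge\frac32r\theta$, and so
\[
r^2\theta|\sin m\theta|\le r\theta|w^j-w^k|\le\tfrac23|w^j-w^k|^2.
\]
The first line of \eqref{master} is thus at least $\frac\sigma6\|x^j-x^k\|^2$, while the second is $o(\|x^j-x^k\|^2)$.

\emph{Case 2: $k=1$ and $j\ge2$.} Since $y^0=x^0$, \eqref{gradY} gives $\rho^1=\kappa\beta H_1\theta\,(\ii w^1,0)+o(\theta)$. If $j\le n/2$, then $m=j-1\ge1$. The main part of $\rho^1$ contributes a positive multiple of $\sin m\theta\ge0$, and we conclude as in Case 1. If $j>n/2$, then $\theta=o(\|x^j-x^1\|)$ by \eqref{start}. Hence \eqref{master} gives $I(j,1)\ge(\frac\sigma4-o(1))\|x^j-x^1\|^2$.

\emph{Case 3: $k\ge2$ and $m\in\{0,-1\}$.} Here \eqref{master} is too coarse. We compare with the index $k'=k+m\ge1$, for which $I(k',k)=0$. We may assume $j\ne k'$. Then $w^j=w^{k'}$ and $|j-k'|\ge n$. We have
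\[
I(j,k)=I(j,k)-I(k',k)=F_j-F_{k'}+D_J(x^j,x^{k'})+\ip{\nabla J(x^{k'})-\nabla J(x^k)+\rho^k}{x^j-x^{k'}}.
\]
Put $Z=Z_{jk'}$. Only $\zeta$-components enter the inner product, and
\[
\nabla_\zeta J(x^k)=\big[M+(\kappa\beta-1)H_k+2\kappa c\chi X_0\big]\zeta^k.
\]
So the inner product is $O(\bar sZ)$, which is $o(Z^2)$ by \eqref{sep}. Also $D_Y(x^j,x^{k'})=c\chi X_0Z^2$, whence $D_J(x^j,x^{k'})\ge(\frac{\sigma+M}2-o(1))Z^2$. Finally, apply \eqref{Fdiff} to the pair $(j,k')$, whose residue is zero. We get $I(j,k)\ge(\frac{\sigma+M}4-o(1))Z^2>0$.

This proves \eqref{interp}. Now define the polyhedral convex function
\[
g(x)=\min\Big\{\sum_{j=0}^N\pi_jg_j:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \sum_j\pi_jx^j=x\Big\},
\]
with $\min\emptyset=+\infty$. By \eqref{interp}, $g(x^k)=g_k$ and $\eta^k\in\partial g(x^k)$ for $k\ge1$. Since $I(0,1)=0$, also $g(x^0)=g_0$. Hence $x^0,\dots,x^N$ is the beginning of a run. Every continuation stays in $\dom g$, which lies in the ball of radius $R$.

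\medskip\noindent\textbf{Step 5.} \emph{The initial gap and the count.}
On that ball, $J$ differs by $O(\theta^2)$ from the convex function $h+(\kappa\beta-1)\phi$. Jensen's inequality, with the optimal weights in the definition of $g$, gives
\[
\inf F\ge\min_jF_j-O(\theta^2)\ge E_N-O(\theta^2).
\]
Therefore
\[
F(x^0)-\inf F\le(1+o(1))N\mu+O\Big(\theta^2+\sum_ks_k^2\Big)\le\Delta'+o(1)<\Delta.
\]
We have built an $(R,\Delta)$-run whose first $N$ steps have length at least $2r\sin(\theta/2)\ge\eps$. Thus $\cN(\eps,\delta)\ge\lfloor\Delta'/\mu\rfloor$.

For a), take $M=0$, $r=R/2$, and $\Delta'$ small enough for \eqref{radius}. Then $\mu=\Theta((1-\delta)\eps^2+\eps^4)$.

For b), take any $r<R$ and $\Delta'<\Delta$, and choose $M$ large enough for \eqref{radius}. Since $c=0$, we have $\beta=b\sqrt\delta$ and
\[
\mu\sim\frac{1-\delta}2\eps^2+\frac{(1+b)^2}{8r^2}\eps^4.
\]
The ratio of the two sides of \eqref{exact} thus has lower limit at least $\Delta'r^2/(\Delta R^2)$. Let $r\uparrow R$ and $\Delta'\uparrow\Delta$.
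\end{proof}

In these runs $\|x^{k+1}-y^k\|\ge\|d_{k+1}\|-\beta\|d_k\|\ge(1-b-o(1))\eps$ for all $k<N$. The lower bound in a) therefore also applies to a stopping test based on the proximal residual $\|x^{k+1}-y^k\|$.

\subsection{A kernel with a periodic run}
Theorem \ref{thm:upper} depends on the kernel through \eqref{line}. Strong convexity, $C^2$ smoothness and semialgebraicity together cannot replace that inequality.

\begin{theorem}\label{thm:cycle}
For all $L,l>0$ there is a semialgebraic problem on $\R^2$ that satisfies Assumption \ref{ass}, with $\phi,f\in C^2$, $h=0$ and $\dom g$ compact, and has the following properties.
\begin{itemize}
\item[a)] Some run with $\delta=1$ satisfies $x^{k+4}=x^k$ and $\|x^{k+1}-x^k\|=\sqrt2$ for all $k\ge1$.
\item[b)] For this kernel and suitable $R,\Delta$, we have $\cN(1,\delta)\to\infty$ as $\delta\uparrow1$.
\end{itemize}
\end{theorem}

\begin{proof}
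We use a smoothed maximum. For $\varsigma>0$, let $\varrho$ be a convex piecewise polynomial $C^2$ function equal to $|\cdot|$ outside $(-\varsigma,\varsigma)$. Put $\smax(s,t)=\frac12(s+t+\varrho(s-t))$, and extend it to at most five arguments by nesting. The result is convex, $C^2$ and semialgebraic. Its partial derivatives are nonnegative and sum to one. It equals the largest argument whenever that argument exceeds all others by $5\varsigma$.

Suppose that we are given compact segments, possibly points, and affine functions $a_k$ such that $a_k>a_j$ on the $k$th segment for all $j\ne k$. Let $\ell_k$ be a line containing the $k$th segment. For small $\varsigma$, the convex function
\begin{equation}\label{smooth}
\smax_k\big(a_k+\varsigma\dist(\cdot,\ell_k)^2\big)
\end{equation}
has the value and gradient of $a_k$ on the $k$th segment. At every point, its Hessian dominates a convex combination of the Hessians of the functions $\varsigma\dist(\cdot,\ell_k)^2$.

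a) Let $Q$ be the counterclockwise rotation by $\pi/2$, and put
\[
v_k=Q^k(1,0),\qquad z_k=v_k+\tfrac12(v_k-v_{k-1})=Q^k(\tfrac32,\tfrac12),\qquad u_k=Q^k(3,-2).
\]
Let $\tilde q$ be the function \eqref{smooth} for the four functions $\ip{v_k}\cdot$ on the segments $[v_k,z_k]$.

Next take $T>1$ and $x^0=(1+T,-3T)$. Let $p$ be the function \eqref{smooth} for the four functions $\ip{u_k}\cdot$ on $[z_{k-1},v_k]$, together with $\ip{u_0}x+x_1-2$ on $\{x^0\}$. For the fifth line use the direction $(1,3)$. To check the strict inequalities, note that the values of $\ip{u_k}\cdot$ for $k=0,1,2,3$ are
\[
(3,2,-3,-2)\ \text{at }v_0,\qquad\tfrac12(9,-7,-9,7)\ \text{at }z_{-1}.
\]
The other segments follow by rotation. The fifth function is smaller than $\ip{u_0}\cdot$ on all four segments, where $x_1\le\frac32$. At $x^0$ it equals $2+10T$, while the others are at most $3+9T$.

Define
\[
\phi=\frac{p+(\kappa-1)\tilde q}\kappa,\qquad f=\phi-p,\qquad h=0.
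\]
The lines for $p$ have directions $(1,3)$ and $(-3,1)$, and those for $\tilde q$ have directions $(\pm1,1)$. No line of the first family is parallel to one of the second, so $\phi$ is strongly convex. Since $q=(\kappa-1)\tilde q$ is convex, Assumption \ref{ass}(a) holds. Let $g=3\max(\|\cdot\|_1,1)$ on the Euclidean ball of radius $R=\|x^0\|$, and $g=+\infty$ outside it.

We have $\partial g(v_0)=\{(s,t):|t|\le s\le3\}$. This set contains both
\[
u_0-\nabla\phi(v_0)=(1-b^2)(2,-2)\qquad\text{and}\qquad\nabla p(x^0)-\nabla\phi(v_0)=(1-b^2)(2,-2)+(1,0).
\]
By \eqref{eta}, the first iterate is $x^1=v_0$. By \eqref{eta} and rotation, every extrapolated point in $[z_{k-1},v_k]$ produces the iterate $v_k$.

Take $\beta_1=1/(4T)$. Then $y^1=(\frac34,\frac34)\in[z_0,v_1]$, so $x^2=v_1$. The left side of \eqref{test} equals $1+(\kappa-1)D_{\tilde q}(v_0,y^1)$, which does not depend on $T$. The right side is
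\[
D_\phi(x^0,v_0)\ge(1-b^2)D_{\tilde q}(x^0,v_0)\ge(1-b^2)(2T-1),
\]
because $\tilde q(x^0)\ge\ip{v_3}{x^0}=3T$. So \eqref{test} holds for large $T$.

For $k\ge2$ take $\beta_k=\frac12$. Then $x^k=v_{k-1}$, $y^k=z_{k-1}$ and $x^{k+1}=v_k$. The safeguard holds with equality, since for every $j$
\[
\kappa D_\phi(v_j,z_j)=D_p(v_j,z_j)=3-2=1,\qquad D_\phi(v_{j-1},v_j)=\frac{(3-2)+(\kappa-1)}\kappa=1.
\]

b) For $\delta<1$, start from the same point. At step $k$, use the largest parameter in $[0,\beta_k]$ that satisfies \eqref{test}. For $d\ne0$, the function $\beta\mapsto D_\phi(x,x+\beta d)$ is continuous and strictly increasing on $[0,\infty)$. The solution of the subproblem depends continuously on the extrapolated point. By induction on $k$, each parameter and each iterate tends to its counterpart in a) as $\delta\uparrow1$. All steps in a) are longer than $1$, so the claim holds with $\Delta=F(x^0)-\inf F$.
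\end{proof}

\section{Conclusions}\label{sec:con}
Under Assumption \ref{ass} alone with $l>0$, the restriction $\delta<1$ is needed for the steps of DCAe to vanish. For the Euclidean and quartic kernels, bounded runs pass every step-length test even at $\delta=1$. When $l>0$ and $\dim\E\ge5$, the worst-case number of iterations has order $1/((1-\delta)\eps^2+\eps^4)$ as $(\eps,\delta)\to(0,1)$, and in the Euclidean case it is given by \eqref{exact}. We have not determined the order for $\dim\E\le4$ or for $l=0$, nor the leading constant for $c>0$.

\end{document}
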